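# Nonexpansive Semigroups in Hilbert Spaces without Continuity at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the nonexpansive semigroups on a closed convex subset $C$ of a Hilbert space whose orbits are required to be continuous only for positive time. All of them consist of a retraction followed by a semigroup continuous at the origin if and only if $C$ is locally compact. The classification rests on a description of the solutions of a maximal monotone evolution equation on $(0,\infty)$ that are bounded near $0$. Such a solution is determined by its weak initial value together with a vector in an auxiliary Hilbert space. These pairs form a closed convex set, and the auxiliary vectors have pairwise nonnegative inner products. Up to a Hilbert space factor, convex gradient flows realize every set allowed by our description. We deduce that a semigroup on the whole space which initially retains more than the fraction $1/\sqrt2$ of every nonzero distance is continuous at the origin. The constant is optimal in infinite dimensions.

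## 1. Introduction

Throughout, $H$ is a real Hilbert space, closed convex sets are nonempty, $P_C$ is the metric projection onto a closed convex set $C$, and $\rightharpoonup$ denotes weak convergence. Following Buong and Duong [1], we call a family $\{T(s):s>0\}$ of self-mappings of $C$ a *nonexpansive semigroup* if

1. $\|T(s)x-T(s)y\|\le\|x-y\|$ for all $s>0$ and $x,y\in C$,
2. $T(s+t)=T(s)T(t)$ for all $s,t>0$,
3. every orbit $T(\cdot)x$ is continuous on $(0,\infty)$.

One puts $T(0)=I$, but no continuity at $s=0$ is required. We call the semigroup *regular* if $T(s)x\to x$ as $s\to0$ for every $x\in C$.

Irregular semigroups occur naturally in [1]. The semigroup and the equilibrium problem there live on different sets, so the algorithm uses the means

$$\frac1s\int_0^sT(t)P_{C_2}x\,dt. \tag{1.1}$$

These are the means of the semigroup $T(s)P_{C_2}$ on $H$, which is irregular when $C_2\ne H$. The constant family $T(s)=T$ of [1, Remark (b)] is another example when $T^2=T\neq I$.

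These examples suggest a general form. We say that a semigroup on $C$ *splits* if

$$T(s)=S(s)R,\qquad s>0, \tag{1.2}$$

where $R$ is a nonexpansive retraction of $C$ onto a closed convex subset $D$ and $S$ is a regular semigroup on $D$. We ask the following question. *Does every nonexpansive semigroup split, and if not, what are the others?*

Regular semigroups are described by the theorem of Kōmura and of Crandall and Pazy.

**Theorem 1.1** (see [2–5]). *Let $A$ be maximal monotone in $H$. There is a unique regular semigroup $S$ on the convex set $\overline{\operatorname{dom}A}$ such that, for $x\in\operatorname{dom}A$, the orbit $u=S(\cdot)x$ is Lipschitz and satisfies $-u'\in Au$ almost everywhere. Every regular semigroup on a closed convex subset of $H$ arises in this way from exactly one $A$.*

If $A=\partial\varphi$, with $\varphi$ proper, convex and lower semicontinuous, then $\overline{\operatorname{dom}A}=\overline{\operatorname{dom}\varphi}$, and $S$ is called the *gradient flow* of $\varphi$.

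For linear operators, our question has a positive answer.

**Theorem 1.2** (see [6], and also [7, Section 5]). *A bounded semigroup of linear operators on a reflexive space, strongly continuous on $(0,\infty)$, converges strongly as $s\to0$ to a projection $P$. It has the form $S(s)P$, where $S$ is a $C_0$-semigroup on the range of $P$.*

In the nonlinear theory, split semigroups $S(s)P_D$ are used to define a flow on the whole space; see, for example, [8]. Failure of strong convergence as time tends to *infinity* is known from the examples of Genel and Lindenstrauss [9], Baillon [10] and Hundal [11], and recently of Bauschke and Tung [12] for Cesàro means. We know of no earlier classification of the nonlinear semigroups that are irregular at the origin.

To give one, let $S$ be a regular semigroup on $D$. Borrowing a word from the theory of Markov processes, we call $u:(0,\infty)\to D$ an *entrance path* if

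$$u\text{ is bounded on }(0,1],\qquad u(s+t)=S(s)u(t)\quad(s,t>0). \tag{1.3}$$

Entrance paths are continuous. They are the mild solutions of $u'+Au\ni0$ on $(0,\infty)$ that are bounded near $0$, with no initial condition imposed.

Let $E$ be another Hilbert space. We call a closed convex set $Z\subset H\oplus E$ *admissible* if

- (Z1) $(w,0)\in Z$ whenever $(w,\xi)\in Z$,
- (Z2) $\langle\xi,\xi'\rangle\ge0$ whenever $(w,\xi),(w',\xi')\in Z$.

Its *base* is $\{w:(w,0)\in Z\}$. An admissible set $Z$ with base $D$ is an *entrance set* of $S$ if there is a bijection $(w,\xi)\mapsto u_{w,\xi}$ from $Z$ onto the set of all entrance paths such that, as $t\to0$,

$$u_{w,\xi}(t)\rightharpoonup w,\qquad \langle u_{w,\xi}(t)-w,\;u_{w',\xi'}(t)-w'\rangle\to\langle\xi,\xi'\rangle. \tag{1.4}$$

By (1.4), $Z$ is unique up to a linear isometry of the closed span of the vectors $\xi$. The path $u_{w,\xi}$ converges strongly at $0$ exactly when $\xi=0$, and $u_{w,0}=S(\cdot)w$. Since the distance between two entrance paths is nonincreasing in $t$, (1.4) also gives

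$$\sup_{t>0}\|u_\zeta(t)-u_{\zeta'}(t)\|=\lim_{t\to0}\|u_\zeta(t)-u_{\zeta'}(t)\|=\|\zeta-\zeta'\|,\qquad\zeta,\zeta'\in Z. \tag{1.5}$$

In the next section we prove four results.

- Every regular semigroup has an entrance set. An arbitrary semigroup on $C$ amounts to a regular semigroup on some $D\subset C$, together with a nonexpansive mapping of $C$ into its entrance set that fixes $D$ (Theorem 2.6).
- After multiplication by a Hilbert space, every admissible set is the entrance set of a gradient flow (Theorem 2.7).
- All semigroups on $C$ split if and only if $C$ is locally compact (Theorem 2.8).
- On the whole space, regularity follows from a lower bound on distances with the constant $1/\sqrt2$, which is optimal in infinite dimensions (Theorem 2.9).

Some ingredients are classical. Weak convergence at the origin follows by Opial's argument [13], and the convexity of $D$ by the usual midpoint argument for fixed point sets. The use of unit vectors that turn slowly through an orthonormal basis comes from the counterexamples at infinity, particularly [9, 11].

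## 2. Main Results

We begin with five lemmas.

**Lemma 2.1.** (i) *If $\|b-x\|\le d/2$ and $\|b-y\|\le d/2$, then*
$$\Big\|b-\frac{x+y}2\Big\|^2\le\frac{d^2-\|x-y\|^2}4.$$

(ii) *Let $M$ be closed and convex, $q\in M$ and $\varepsilon\ge0$. If $\langle x-q,y-q\rangle\le\varepsilon$ for all $y\in M$, then $\|P_Mx-q\|^2\le\varepsilon$.*

*Proof.* Part (i) follows from the parallelogram law. For (ii), add the inequalities $\langle x-q,P_Mx-q\rangle\le\varepsilon$ and $\langle P_Mx-x,P_Mx-q\rangle\le0$. □

**Lemma 2.2** (Kirszbraun–Valentine, see [14]). *A nonexpansive mapping from a subset of $H$ into a closed convex subset $Z$ of a Hilbert space extends to a nonexpansive mapping of $H$ into $Z$.*

**Lemma 2.3.** *Let $Y_m\subset H$ be closed and let $F_m:Y_{m+1}\to Y_m$ be nonexpansive, $m\ge1$. If $q_m\in Y_m$ and $\sum_m\|F_mq_{m+1}-q_m\|<\infty$, then there are $z_m\in Y_m$ with $F_mz_{m+1}=z_m$ and $\|z_m-q_m\|\to0$.*

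*Proof.* Put $\varepsilon_n=\|F_nq_{n+1}-q_n\|$. The points $F_m\cdots F_{n-1}q_n$ and $F_m\cdots F_nq_{n+1}$ are at distance at most $\varepsilon_n$. So $z_m=\lim_nF_m\cdots F_{n-1}q_n$ exists, $F_mz_{m+1}=z_m$, and $\|z_m-q_m\|\le\sum_{n\ge m}\varepsilon_n$. □

The next lemma produces a gradient flow that approximately performs infinitely many prescribed projections as it leaves the time origin.

**Lemma 2.4.** *Let $0\in M_1\subset M_2\subset\cdots$ be closed convex subsets of $H$, let $P_m=P_{M_m}$, and let $D=\overline{\bigcup_mM_m}$. There are a gradient flow $S$ on $D$ and positive null sequences $\{t_m\}$, $\{s_m\}$ with the following properties.*

(i) *If $\{q_m\}$ is bounded, $q_m\in M_m$, and $\sum_m\|P_mq_{m+1}-q_m\|<\infty$, then there is an entrance path $u$ with*
$$\|u(t_m)-q_m\|\to0,\qquad\Big\|\frac1{s_m}\int_0^{s_m}u(t)\,dt-q_m\Big\|\to0.$$

(ii) *For every entrance path $u$ there are $z_m\in M_m$ with $P_mz_{m+1}=z_m$ and $\|u(t_m)-z_m\|\to0$.*

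*Proof.* Define recursively $L_m=1+\sum_{j<m}\lambda_j$ and $\lambda_m=m2^mL_m$, and put

$$\tau_m=\frac m{\lambda_m}=\frac{2^{-m}}{L_m},\qquad t_m=\sum_{j\ge m}\tau_j\le\frac{2^{1-m}}{L_m},\qquad s_m=mt_m. \tag{2.1}$$

The function

$$\varphi(x)=\sum_{j\ge1}\lambda_j\operatorname{dist}(x,M_j) \tag{2.2}$$

is convex and lower semicontinuous. It is finite on each $M_m$ and infinite outside $D$, so its gradient flow $S$ acts on $D$. Since $0$ minimizes $\varphi$ and belongs to every $M_m$, neither $S(t)$ nor $P_m$ increases norms.

Fix $x\in M_{m+1}$. Let $v(t)$, $t\geq0$, move along the segment from $x$ to $P_mx$ with speed $\lambda_m$, and then stay at $P_mx$. Write $v'$ for its right derivative. We find subgradients of three parts of (2.2) at $v(t)$.

- The term $j=m$ has the subgradient $-v'(t)$.
- The sum over $j>m$ is nonnegative and vanishes at $v(t)\in M_{m+1}$, so it has the subgradient $0$.
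- The sum over $j<m$ is $L_m$-Lipschitz on $H$, so it has a subgradient $g(t)$ with $\|g(t)\|\le L_m$.

Hence $g(t)-v'(t)\in\partial\varphi(v(t))$, and in particular $x\in\operatorname{dom}\partial\varphi$. By monotonicity of $\partial\varphi$,

$$\frac12\frac d{dt}\|S(t)x-v(t)\|^2\le L_m\|S(t)x-v(t)\|\quad\text{a.e.}$$

Therefore $\|S(t)x-v(t)\|\le L_mt$. As $\|x-P_mx\|\le\|x\|$, we obtain

$$\|S(t)x-x\|\le L_mt\qquad(x\in M_m,\ t\ge0), \tag{2.3}$$

$$\|S(\tau_m)x-P_mx\|\le2^{-m}\qquad(x\in M_{m+1},\ \|x\|\le m). \tag{2.4}$$

(i) By (2.4), $\sum_m\|S(\tau_m)q_{m+1}-q_m\|<\infty$. Lemma 2.3 gives $a_m\in D$ with $S(\tau_m)a_{m+1}=a_m$ and $\|a_m-q_m\|\to0$. The formulas $u(t)=S(t-t_m)a_m$ for $t\ge t_m$ are consistent and define a bounded entrance path with $u(t_m)=a_m$. For $t_m\le t\le s_m$, (2.1) and (2.3) give

$$\|u(t)-q_m\|\le\|a_m-q_m\|+m2^{1-m}.$$

The remaining interval $(0,t_m)$ is only the fraction $1/m$ of $(0,s_m)$. This proves the assertion about the means.

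(ii) Let $\rho=\sup_t\|u(t)\|$, which is finite because $\|u(t)\|$ is nonincreasing. Let $m\ge\rho$, and take $x\in\bigcup_nM_n$ with $\|x\|\le\rho$. For all large $n$, repeated use of (2.4) gives

$$\|S(\tau_m+\dots+\tau_n)x-P_m\cdots P_nx\|\le2^{1-m}.$$

Letting $n\to\infty$, we get $\operatorname{dist}(S(t_m)x,M_m)\le2^{1-m}$. This extends to all $x\in D$ with $\|x\|\le\rho$, because $P_nx\to x$. Take $x=u(\varepsilon)$ and let $\varepsilon\to0$. It follows that $q_m=P_mu(t_m)$ satisfies $\|u(t_m)-q_m\|\le2^{1-m}$. By (2.4) again,

$$
\begin{aligned}
\|P_mq_{m+1}-q_m\|&\le\|P_mq_{m+1}-S(\tau_m)q_{m+1}\|+\|q_{m+1}-u(t_{m+1})\|+\|u(t_m)-q_m\|\\
&\le2^{2-m}.
\end{aligned}
$$

Now apply Lemma 2.3 with $F_m=P_m$. □

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. For $m=2^n+j$, where $n\geq0$ and $0\le j<2^n$, put

$$
\begin{gathered}
\theta_m=\frac{\pi j}{2^{n+1}},\qquad y_m=(\cos\theta_m)e_n+(\sin\theta_m)e_{n+1},\\
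c_m=\cos\frac\pi{2^{n+1}},\qquad r_m=y_{m+1}-c_my_m,\qquad\kappa_m=\prod_{i\ge m}c_i.
\end{gathered} \tag{2.5}
$$

Thus $\|y_m\|=1$, $y_{2^n}=e_n$, $y_m\rightharpoonup0$ and $\kappa_m=c_m\kappa_{m+1}$.

**Lemma 2.5.** *We have $\kappa_m>0$ for $m\ge2$, and $\kappa_m\to1$. For $2^n\le m<2^{n+1}$, the vector $r_m$ lies in $\operatorname{span}\{e_n,e_{n+1}\}$, has norm at most $1$, and satisfies*

$$\langle r_m,y_m\rangle=0,\qquad\langle r_m,y_i\rangle\le0\quad(1\le i\le m). \tag{2.6}$$

*Proof.* The assertions about $\kappa_m$ follow from $c_m>0$ for $m\ge2$ and $\sum_m(1-c_m)\le\sum_n2^n\pi^24^{-n}/8<\infty$. By the addition formulas,

$$r_m=\sin\frac{\pi}{2^{n+1}}\,\big(-(\sin\theta_m)e_n+(\cos\theta_m)e_{n+1}\big).$$

For $2^n\le i\le m$, the number $\langle r_m,y_i\rangle$ is a positive multiple of $\sin(\theta_i-\theta_m)$. For $i<2^n$, it is nonpositive because $\langle y_i,e_n\rangle\ge0$ and $\langle y_i,e_{n+1}\rangle=0$. □

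We can now prove the classification.

**Theorem 2.6.** (i) *Every regular semigroup $S$ on a closed convex set $D\subset H$ has an entrance set.*

(ii) *The nonexpansive semigroups on a closed convex set $C\subset H$ are exactly the families*

$$T(s)x=u_{\Phi(x)}(s),\qquad s>0,\ x\in C. \tag{2.7}$$

*Here $S$ is a regular semigroup on a closed convex set $D\subset C$, $Z$ is its entrance set, and $\Phi=(R,\xi):C\to Z$ is a nonexpansive mapping with $\Phi(z)=(z,0)$ for $z\in D$. The semigroup $T$ determines $D$ and $S$, and it determines $\Phi$ once the parametrization (1.4) is fixed.*

(iii) *In (2.7), $T(s)x\rightharpoonup Rx$ as $s\to0$. The semigroup splits if and only if $\xi\equiv0$, that is, if and only if every orbit converges strongly at $0$.*

*Proof.* (i) For entrance paths $u$ and $v$, the function $\|u(t)-v(t)\|$ is nonincreasing and bounded. Put

$$d(u,v)=\lim_{t\to0}\|u(t)-v(t)\|=\sup_{t>0}\|u(t)-v(t)\|.$$

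This is a complete metric, because a uniform limit of entrance paths is an entrance path.

*Step 1: weak limits.* For $z\in D$, the orbit $S(\cdot)z$ is an entrance path tending to $z$. So $\lim_{t\to0}\|u(t)-z\|$ exists. Let $w,w'$ be weak sequential cluster points of $u(t)$ as $t\to0$. They lie in $D$. Hence $\|u(t)-w\|^2-\|u(t)-w'\|^2$ converges, and so does $\langle u(t),w-w'\rangle$. This gives $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, that is, $w=w'$. Thus $u(t)$ has a weak limit $w(u)\in D$.

*Step 2: the set $Z$.* Put $\tilde u=u-w(u)$. Then $\|\tilde u(t)\|$ converges as $t\to0$, and

$$\|u(t)-v(t)\|^2=\|w(u)-w(v)\|^2+\|\tilde u(t)-\tilde v(t)\|^2+o(1).$$

So $\lim_{t\to0}\langle\tilde u(t),\tilde v(t)\rangle$ exists. This limit is a symmetric positive semidefinite kernel on the set of entrance paths. It therefore equals $\langle\xi(u),\xi(v)\rangle$ for a mapping $\xi$ into some Hilbert space $E$. We then have

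$$d(u,v)^2=\|w(u)-w(v)\|^2+\|\xi(u)-\xi(v)\|^2, \tag{2.8}$$

$$\lim_{t\to0}\|u(t)-a\|^2=\|w(u)-a\|^2+\|\xi(u)\|^2,\qquad a\in H. \tag{2.9}$$

By (2.8), $u\mapsto(w(u),\xi(u))$ is an isometry onto a set $Z\subset D\times E$. This set is complete, hence closed, and (1.4) holds. The orbit $S(\cdot)z$ is sent to $(z,0)$, so $Z$ satisfies (Z1) and has base $D$.

*Step 3: convexity.* Fix $u$ and $v$, write $d=d(u,v)$, and put

$$b_\varepsilon(t)=S(t-\varepsilon)\frac{u(\varepsilon)+v(\varepsilon)}2,\qquad t\ge\varepsilon.$$

The point $b_\varepsilon(t)$ is within $d/2$ of both $u(t)$ and $v(t)$. For $\varepsilon'\le\varepsilon\le t$, Lemma 2.1(i) gives

$$\|b_{\varepsilon'}(t)-b_\varepsilon(t)\|^2\le\Big\|b_{\varepsilon'}(\varepsilon)-\frac{u(\varepsilon)+v(\varepsilon)}2\Big\|^2\le\frac{d^2-\|u(\varepsilon)-v(\varepsilon)\|^2}4.$$

The right side tends to $0$ with $\varepsilon$. So $b(t)=\lim_{\varepsilon\to0}b_\varepsilon(t)$ exists for every $t>0$, and $b$ is an entrance path with $d(b,u)\le d/2$ and $d(b,v)\le d/2$. By Lemma 2.1(i) in $H\oplus E$, the image of $b$ is the midpoint of the images of $u$ and $v$. Since $Z$ is closed, it is convex.

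*Step 4: condition (Z2).* We compare two paths at different times. For $h,s,t>0$,

$$\|u(h+t)-v(h+s)\|\le\|u(t)-v(s)\|.$$

Let first $s\to0$ and then $t\to0$. Two applications of (2.9) give

$$\|u(h)-v(h)\|^2\le\|w(u)-w(v)\|^2+\|\xi(u)\|^2+\|\xi(v)\|^2.$$

Now let $h\to0$ and compare with (2.8). We obtain $\langle\xi(u),\xi(v)\rangle\ge0$.

(ii) Let $T$ be a nonexpansive semigroup on $C$, and put

$$D=\{x\in C:T(s)x\to x\text{ as }s\to0\}.$$

This set is closed because the mappings $T(s)$ are nonexpansive. It contains $T(t)C$ for every $t>0$, by continuity of the orbits. If $x,y\in D$, then $T(s)\frac{x+y}2$ is within $\|x-y\|/2$ of both $T(s)x$ and $T(s)y$. By Lemma 2.1(i), it tends to $\frac{x+y}2$. Hence $D$ is convex, and $S=T|_D$ is a regular semigroup.

Every orbit $T(\cdot)x$ is an entrance path of $S$. Its boundedness near $0$ follows from $\|T(t)x-S(t)z\|\le\|x-z\|$ for $z\in D$. So (2.7) defines $\Phi$. This mapping is nonexpansive by (1.5), and $\Phi(z)=(z,0)$ on $D$.

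Conversely, let $D$, $S$ and $\Phi$ be given, and define $T$ by (2.7). Each $T(s)$ maps $C$ into $D$, is nonexpansive by (1.5), and agrees with $S(s)$ on $D$. The orbits are continuous, and

$$T(s)T(t)x=S(s)u_{\Phi(x)}(t)=T(s+t)x.$$

Finally, $D$ is recovered as the closure of $\bigcup_{s>0}T(s)C$, and then $S$ and $\Phi$ are recovered as above.

(iii) Weak convergence, and the criterion for strong convergence, follow from (1.4). The mapping $R$ is a nonexpansive retraction onto $D$. If $\xi\equiv0$, then $T(s)x=u_{Rx,0}(s)=S(s)Rx$. Conversely, the orbits of a split semigroup converge strongly at $0$. □

The next theorem shows that, up to a Hilbert space factor, admissibility is the only restriction on an entrance set.

**Theorem 2.7.** *Let $H_0$ and $E$ be Hilbert spaces, let $Z\subset H_0\oplus E$ be admissible with base $D$, and let $X=\ell^2(E)$. There is a proper, convex, lower semicontinuous function on $X\oplus H_0$ whose gradient flow acts on $X\times D$ and has the entrance set $X\times Z$.*

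*Proof.* After a translation of $H_0$, we may assume that $0\in D$. By (Z1) and convexity, $(w,\theta\xi)\in Z$ whenever $(w,\xi)\in Z$ and $0\le\theta\le1$.

For $\xi\in E$ and $y\in\ell^2$, write $\xi\otimes y=(\langle y,e_k\rangle\xi)_{k\ge0}\in X$. Let $X_n$ consist of the sequences in $X$ whose coordinates of index $k\ge n$ vanish. For $2^n\le m<2^{n+1}$, define

$$M_m=\overline{\operatorname{co}}\,\{(x+\xi\otimes y_i,\,w):x\in X_n,\ (w,\xi)\in Z,\ 1\le i\le m\}. \tag{2.10}$$

These sets increase, and $X_n\times D\subset M_m\subset X\times D$. So their union is dense in $X\times D$. Let $S$ be the gradient flow given by Lemma 2.4. We need three facts.

(a) *Every point of $M_{2^n}$ has the form $(x+\xi\otimes e_n,w)$ with $x\in X_n$ and $(w,\xi)\in Z$.* Indeed, such points form a closed convex set. This set contains the generators in (2.10), because $y_i\in\operatorname{span}\{e_k:k<n\}+[0,1]e_n$ for $i\le2^n$.

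(b) *For $m\ge2^n$, the projection $P_m$ does not change the $X_n$-component of a point.* This holds because $M_m$ is invariant under translations by $X_n$.

(c) *For $(w,\xi)\in Z$,*

$$P_m(\xi\otimes y_{m+1},w)=(c_m\xi\otimes y_m,w). \tag{2.11}$$

To see this, denote the point being projected by $p$ and the right side by $q$. Then $q\in M_m$ and $p-q=(\xi\otimes r_m,0)$. For a generator $g=(x+\xi'\otimes y_i,w')$ of $M_m$, Lemma 2.5 and (Z2) give

$$\langle p-q,g-q\rangle=\langle\xi,\xi'\rangle\langle r_m,y_i\rangle\le0.$$

So (2.11) follows from Lemma 2.1(ii).

Let $(w,\xi)\in Z$. By (2.11), the points $q_m=(\kappa_m\xi\otimes y_m,w)$ satisfy $P_mq_{m+1}=q_m$. Lemma 2.4(i) gives an entrance path $v_{w,\xi}$ with

$$\|v_{w,\xi}(t_m)-(\xi\otimes y_m,w)\|\to0. \tag{2.12}$$

The limits in (1.4) exist by Theorem 2.6, so we may compute them along $\{t_m\}$. As $t\to0$,

$$v_{w,\xi}(t)\rightharpoonup(0,w),\qquad\langle v_{w,\xi}(t)-(0,w),\,v_{w',\xi'}(t)-(0,w')\rangle\to\langle\xi,\xi'\rangle. \tag{2.13}$$

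In particular, distinct points of $Z$ give distinct paths.

Next we show that every entrance path $u$ with weak limit in $\{0\}\times D$ is one of the paths $v_{w,\xi}$. Take $\{z_m\}$ from Lemma 2.4(ii); it has the same weak limit as $u$. By (b), the $X_n$-component of $z_m$ is constant for $m\ge2^n$, so this component is zero. By (a),

$$z_{2^n}=(\xi_n\otimes e_n,w_n)\quad\text{with }(w_n,\xi_n)\in Z.$$

Apply (2.11) for $m=2^{n+1}-1,\dots,2^n$. For $n\ge1$ we get $w_n=w_{n+1}$ and $\xi_n/\kappa_{2^n}=\xi_{n+1}/\kappa_{2^{n+1}}$. Thus $w_n=w$ and $\xi_n=\kappa_{2^n}\xi$ for fixed $w$ and $\xi$, and $(w,\xi)\in Z$ because $Z$ is closed. By (2.12), $\|u(t_{2^n})-v_{w,\xi}(t_{2^n})\|\to0$. Hence $u=v_{w,\xi}$ by (1.5).

Finally, let $Z'\subset X\oplus H_0\oplus E'$ be an entrance set of $S$, as provided by Theorem 2.6. It is closed and convex and contains the subspace $X\times\{0\}\times\{0\}$. So it is invariant under translations by this subspace, and $Z'=X\times Z_0$. The set $Z_0$ parametrizes the paths with weak limit in $\{0\}\times D$. We have shown that these are exactly the paths $v_{w,\xi}$. By (2.13), the resulting bijection from $Z$ onto $Z_0$ preserves first components and the inner products of second components. Therefore $X\times Z$ is also an entrance set of $S$. □

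We now decide on which sets every semigroup splits.

**Theorem 2.8.** *For a closed convex set $C\subset H$, the following are equivalent.*

(i) *$C$ is locally compact in the norm topology.*

(ii) *Every nonexpansive semigroup on $C$ splits.*

(iii) *For every nonexpansive semigroup on $C$ and every $x\in C$, the means $\frac1s\int_0^sT(t)x\,dt$ converge strongly as $s\to0$.*

*If (i) fails, there is a counterexample to (ii) and (iii) whose regular part $S$ is a gradient flow.*

*Proof.* A homothety centered at a point of $C$ maps any bounded subset of $C$ into a given neighborhood of that point in $C$. So (i) holds exactly when bounded subsets of $C$ are relatively compact. In that case the weak convergence in Theorem 2.6(iii) is strong, which gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Then $C$ contains a weakly convergent sequence that stays away from its limit, and this limit lies in $C$. The assertions are invariant under translations and dilations of $C$. Using convexity and passing to a subsequence, we may therefore assume that $0\in C$ and that there are unit vectors $f_0,f_1,\dots$ with

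$$4f_n\in C,\qquad f_n\rightharpoonup0,\qquad|\langle f_n,f_k\rangle|\le16^{-n}\quad(k<n).$$

Define a linear mapping $V$ on finitely supported sequences by $Ve_n=f_n$. If $r\in\operatorname{span}\{e_n,e_{n+1}\}$ and $y$ is finitely supported, then

$$|\langle Vr,Vy\rangle-\langle r,y\rangle|\le16^{-n}\|r\|_{\ell^1}\|y\|_{\ell^1}. \tag{2.14}$$

Put

$$M_m=\operatorname{co}\{0,Vy_1,\dots,Vy_m\},\qquad q_m=\kappa_mVy_m\in M_m.$$

The set $D=\overline{\bigcup_mM_m}$ lies in $C$ and in the closed ball of radius $\sqrt2$ about $0$.

Let $2^n\le m<2^{n+1}$ and $y\in\{0,y_1,\dots,y_m\}$. We have $q_{m+1}-q_m=\kappa_{m+1}Vr_m$, $\|r_m\|_{\ell^1}\le\sqrt2$ and $\|y-\kappa_my_m\|_{\ell^1}\le2\sqrt2$. By (2.6) and (2.14),

$$\langle q_{m+1}-q_m,Vy-q_m\rangle=\kappa_{m+1}\langle Vr_m,V(y-\kappa_my_m)\rangle\le4\cdot16^{-n}.$$

Lemma 2.1(ii) gives $\|P_mq_{m+1}-q_m\|\le2\cdot4^{-n}$. Each $n$ corresponds to $2^n$ indices $m$, so these numbers are summable.

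By Lemma 2.4(i), a gradient flow $S$ on $D$ has an entrance path $u$ with

$$\|u(t_{2^n})-f_n\|\to0,\qquad\Big\|\frac1{s_{2^n}}\int_0^{s_{2^n}}u(t)\,dt-f_n\Big\|\to0. \tag{2.15}$$

In terms of the entrance set $Z$ of $S$, we have $u=u_{0,\xi}$ with $\|\xi\|=1$.

It remains to make $u$ an orbit. Put $x_0=4f_0\in C$. For $z\in D$,

$$\|(0,\xi)-(z,0)\|\le\sqrt3<4-\sqrt2\le\|x_0-z\|.$$

By Lemma 2.2, there is a nonexpansive $\Phi:C\to Z$ with $\Phi(z)=(z,0)$ on $D$ and $\Phi(x_0)=(0,\xi)$. The semigroup (2.7) satisfies $T(\cdot)x_0=u$. By (2.15), it violates (iii), and hence also (ii). □

Condition (Z2) has a quantitative consequence.

**Theorem 2.9.** *Let $T$ be a nonexpansive semigroup on the whole space $H$. If*

$$\lim_{s\to0}\|T(s)x-T(s)y\|>\frac1{\sqrt2}\|x-y\|\qquad\text{for all }x\ne y, \tag{2.16}$$

*then $T$ is regular. On every infinite-dimensional $H$ there is a nonexpansive semigroup that satisfies (2.16) with $\ge$ in place of $>$ and does not split.*

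*Proof.* Represent $T$ by (2.7). By (1.5), the limit in (2.16) equals $\|\Phi(x)-\Phi(y)\|$.

Suppose that there is a point $x\notin D$. After a translation we may assume that $P_Dx=0$. Then $x\neq0$, and $\langle x,z\rangle\le0$ for all $z\in D$. Write $\Phi(x)=(w,\xi)$ and $\Phi(-x)=(w',\xi')$. Since $0,w\in D$, the nonexpansiveness of $\Phi$ for the pairs $(x,0)$ and $(-x,w)$ gives

$$\|w\|^2+\|\xi\|^2\le\|x\|^2,$$

$$\|w'-w\|^2+\|\xi'\|^2\le\|x+w\|^2\le\|x\|^2+\|w\|^2.$$

Adding these inequalities and using (Z2), we get

$$\|\Phi(x)-\Phi(-x)\|^2\le\|w-w'\|^2+\|\xi\|^2+\|\xi'\|^2\le2\|x\|^2=\tfrac12\|x-(-x)\|^2.$$

This contradicts (2.16). Hence $D=H$, and $T$ is regular.

Now let $H$ be infinite-dimensional. Write $H=X\oplus H_0\oplus\mathbb R$ with $X=\ell^2(\mathbb R^2)$. Apply Theorem 2.7 to the admissible set $H_0\times[0,\infty)^2$. We obtain a gradient flow on the hyperplane $D=X\oplus H_0$ with entrance set $D\times[0,\infty)^2$. For $z\in D$ and $a\in\mathbb R$, put

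$$\Phi(z,a)=\big(z,(a^+,a^-)\big),\qquad a^\pm=\max\{\pm a,0\}.$$

For all real $a$ and $b$,

$$\tfrac12(a-b)^2\le(a^+-b^+)^2+(a^--b^-)^2\le(a-b)^2.$$

So $\Phi$ is nonexpansive and $\|\Phi(x)-\Phi(y)\|\ge\|x-y\|/\sqrt2$ for all $x,y\in H$. The semigroup (2.7) has the required lower bound. It does not split, by Theorem 2.6(iii). □

*Remarks.* (a) The heat equation gives an explicit semigroup that does not split. Let $g_s$ be the heat kernel on $\mathbb R$, and define on $L^2(\mathbb R)\oplus\mathbb R$

$$T(s)(f,a)=\Big(\sqrt{g_s*f^2+a^2g_s}\,,\;0\Big).$$

The semigroup law follows from $g_s*g_t=g_{s+t}$. At each $x\in\mathbb R$, the square root is a seminorm $N_x(f,a)$, and $\int N_x(f,a)^2\,dx=\|(f,a)\|^2$. So $T(s)$ is nonexpansive, by the triangle inequality for $N_x$. This is a form of the known contraction of the Hellinger distance by the heat flow; see [15]. The orbits are continuous on $(0,\infty)$ because $\|\sqrt p-\sqrt q\|_{L^2}^2\le\|p-q\|_{L^1}$. The orbit $T(s)(0,1)=(\sqrt{g_s},0)$ has norm $1$ and tends weakly to $0$ as $s\to0$. Here the vector $\xi$ plays the role of the square root of a Dirac mass.

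(b) Condition (Z2) shows that, for contraction semigroups in Hilbert spaces, linearity in Theorem 1.2 can be weakened to oddness. Symmetry is known to have a similar effect as $s\to\infty$; see [16].

**Corollary 2.10.** *If $C=-C$ and every $T(s)$ is odd, then the nonexpansive semigroup $T$ on $C$ splits.*

*Proof.* The orbit of $-x$ is the negative of the orbit of $x$. By (1.4) and (Z2), $0\le\langle\xi(x),\xi(-x)\rangle=-\|\xi(x)\|^2$. Apply Theorem 2.6(iii). □

(c) The factor $X$ in Theorem 2.7 cannot be omitted in general. If $D$ is locally compact, then every regular semigroup on $D$ has the entrance set $D\times\{0\}$.

(d) Theorem 2.9 does not extend to all closed convex sets. The next corollary, with $K=[0,\infty)$, gives a semigroup that maps a half-space into its boundary hyperplane at every positive time, yet loses no distance in the limit $s\to0$.

**Corollary 2.11.** *Let $K$ be a closed convex subset of a Hilbert space $E$ with $0\in K$, and let $C=\ell^2(E)\times K$. The following are equivalent.*

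(i) *There is a nonexpansive semigroup on $C$ such that $T(s)C\subset\ell^2(E)\times\{0\}$ for all $s>0$ and*
$$\lim_{s\to0}\|T(s)x-T(s)y\|=\|x-y\|\qquad\text{for all }x,y\in C.$$

(ii) *$\langle\eta,\eta'\rangle\ge0$ for all $\eta,\eta'\in K$.*

*Proof.* Put $X=\ell^2(E)$. If (ii) holds, then Theorem 2.7 with $H_0=\{0\}$ gives a gradient flow on $X$ with entrance set $X\times K$. Identify $X$ with $X\times\{0\}\subset C$, and take the identity for $\Phi$ in (2.7).

Conversely, assume (i), and let $D$ and $\Phi=(R,\xi)$ be as in Theorem 2.6. Then $D\subset X\times\{0\}$. The mapping $\Phi$ is an isometry, so it is affine by Lemma 2.1(i).

Fix $z\in D$. For $x\in X\times\{0\}$ we have $2z-x\in C$ and $\xi(x)+\xi(2z-x)=2\xi(z)=0$. By (Z2), $\xi(x)=0$. Hence $\Phi(x)=\Phi(Rx)$, and so $x=Rx\in D$. Thus $D=X\times\{0\}$, and in particular $\Phi(0)=0$. It follows that $\Phi$ preserves inner products.

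For $\eta\in K$, the point $(0,\eta)$ is orthogonal to $D$, so $R(0,\eta)$ is orthogonal to $D$. Since $R(0,\eta)\in D$, it is zero. Therefore

$$\langle\eta,\eta'\rangle=\langle\xi(0,\eta),\xi(0,\eta')\rangle\ge0$$

for all $\eta,\eta'\in K$. □
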